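# The Best Constant in the Gauss-Southwell-q Rule for Linearly Constrained Coordinate Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider minimizing a smooth function of $n$ variables subject to bounds and $m$ linear equations, and let $1\le m<\ell<n$. Tseng and Yun showed that, for a quadratic model with positive diagonal Hessian, some working set of $\ell$ variables attains the fraction $1/(n-\ell+1)$ of the descent predicted for all variables. We determine exactly how far this fraction can be raised. The best constant depending only on $n,m,\ell$ is
$$\max\{\,p/r \mid p,r \text{ positive integers},\ pn-m\le r(\ell-m)\,\}.$$
For all $n,m,\ell$ we construct examples that exclude every larger constant. For $m=1$ the examples can be support vector machine (SVM) problems, and the constant is the least fraction with denominator below $n$ that is at least $(\ell-1)/n$. A working set attaining the constant can be found in $O(\ell n)$ operations for fixed $m$, and in $O(n)$ operations for SVMs. Adding a positive semidefinite term of rank $\rho$ to the model Hessian lowers the best constant exactly as $\rho$ more equations would.

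**Key words.** Coordinate gradient descent, working set, lower bound, conformal realization, support vector machine, Farey series

## 1 Introduction

The dual problem of SVM training is the quadratic program (QP)
$$\min_x\ \tfrac12x^TQx-e^Tx\quad\text{s.t.}\quad a^Tx=0,\quad 0\le x\le Ce, \tag{1}$$
where $a\in\{-1,1\}^n$ holds the labels and $Q_{ij}=a_ia_jK(z_i,z_j)$ for a kernel $K$ and data points $z_i$. It is a special case of
$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X=\{x\in\Re^n\mid Ax=b,\ l\le x\le u\}, \tag{2}$$
with $f$ smooth, $A\in\Re^{m\times n}$, and possibly infinite bounds. Decomposition methods change at most $\ell$ variables per iteration. Platt [15] takes $\ell=2$, while Joachims [9] uses larger working sets.

The coordinate gradient descent (CGD) method of Tseng and Yun [19] rates a working set $\mathcal J\subseteq\mathcal N=\{1,\dots,n\}$ by its predicted descent
$$q_D(x;\mathcal J)=\min_d\left\{\nabla f(x)^Td+\tfrac12d^TDd\ \middle|\ x+d\in X,\ d_j=0\ \forall j\notin\mathcal J\right\}, \tag{3}$$
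where $D\succ0$. Their Gauss-Southwell-q rule, for sets of size at most $\ell$, requires
$$|\mathcal J|\le\ell,\qquad q_D(x;\mathcal J)\le\upsilon\,q_D(x;\mathcal N). \tag{4}$$
The constant $\upsilon$ is the price of moving few variables, and it enters their linear convergence rate. Using Rockafellar's conformal realizations [17], they proved that (4) can be met with $\upsilon=1/(n-\ell+1)$ when $D$ is diagonal [19, Proposition 6.1]. The same decomposition underlies the analyses in [14, 16, 18]; see also [2] for greedy pairs.

For linear models, guarantees of this type go back to Chang, Hsu and Lin [5] and Hush and Scovel [8]. List and Simon [11] obtain a working set from a basic solution of a linear program, and Beck, Pauwels and Sabach [3] develop a general framework for such guarantees. The linear programming argument yields $\upsilon=(\ell-m)/n$ in (4), and we regard this bound as known; see Section 6.2.

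In this paper we show that, for diagonal $D$ and all $1\le m<\ell<n$, the largest constant for which (4) can always be met is
$$\upsilon^*=\upsilon^*(n,m,\ell)=\max\{\,p/r\mid p,r\text{ positive integers},\ pn-m\le r(\ell-m)\,\}. \tag{5}$$
Theorem 4.1 attains $\upsilon^*$ by decomposing $p$ copies of the full direction together into $r$ sparse feasible directions. Theorem 5.1 excludes every larger constant. Its examples divide the variables into $m+1$ classes whose sizes come from the Stern–Brocot tree. To our knowledge, the exact constant was not known for general $\ell$.

For small $m$, the result says that the linear programming bound is nearly optimal. For large $m$, both earlier bounds can be too small by a factor of order $\sqrt n$. Section 6 finds a working set attaining $\upsilon^*$ in $O(\ell n)$ operations for fixed $m$. Section 7 treats nondiagonal $D$, which Tseng and Yun raised as a question. Our lower bounds concern the guarantee per iteration and the initial phase of a run. We claim no lower bound on the asymptotic rate.

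Throughout, $1\le m<\ell<n$ and
$$h=\ell-m.$$
We write $e$ for a vector of ones, $\circ$ for the componentwise product, $g$ for $\nabla f(x)$, and $d_D(x;\mathcal J)$ for the minimizer in (3). A component is *fractional* if it lies strictly between 0 and 1. A vector $v$ is *conformal* to $d$ if every nonzero $v_j$ has the sign of $d_j$. Operations are arithmetic operations and comparisons, with $g$ given.

## 2 The Constant $\upsilon^*$

Call a pair $(p,r)$ of positive integers *admissible* if $pn-m\le rh$. The following lemma collects the elementary properties of (5).

**Lemma 2.1**

**(a)** *The maximum in (5) is attained by a pair with $p\le h$ and $r\le n$.*

**(b)** *We have*
$$\max\left\{\frac hn,\ \frac1{n-\ell+1}\right\}\le\upsilon^*\le\frac h{n-m},$$
*with equality on the right if and only if $h$ divides $n-m$.*

**(c)** *If $m=1$, then $\upsilon^*$ is the least fraction with denominator below $n$ that is at least $h/n$.*

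**Proof.** (a) Since $(h,n)$ is admissible, only ratios $p/r\ge h/n$ matter. If such an admissible pair has $p>h$, then $r>n$, and $(p-h,r-n)$ is admissible with ratio at least $p/r$. So it suffices to consider $p\le h$ and $r=\lceil(pn-m)/h\rceil\le n$.

(b) The pairs $(h,n)$ and $(1,n-\ell+1)$ are admissible. Every admissible pair satisfies $rh\ge pn-m\ge p(n-m)$, with equality throughout exactly when $p=1$ and $rh=n-m$.

(c) The pairs that matter have $pn-rh\in\{0,1\}$. If $\gcd(h,n)>1$, only 0 occurs, and $\upsilon^*=h/n$ has reduced denominator below $n$. Otherwise the maximum is attained by the solution of $pn-rh=1$ with $1\le r<n$. This is the successor of $h/n$ in the Farey series of order $n$ [7, Section 4.5]. ∎

## 3 Technical Preliminaries

The first lemma splits a nonnegative null vector into two parts with prescribed numbers of zeros. It will be used to prove Theorem 4.1.

**Lemma 3.1** *Let $V\in\Re^{m\times n'}$, $w\ge0$ and $Vw=0$. Let $S\subseteq\{1,\dots,n'\}$, and let $\alpha,\beta\ge0$ be integers with $\alpha+\beta=|S|-m$. Then there exist a vector $z$ and disjoint sets $S_1,S_0\subseteq S$ with $|S_1|=\alpha$, $|S_0|=\beta$, such that*
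$$Vz=0,\qquad 0\le z\le w,\qquad z_j=w_j\ \ \forall j\in S_1,\qquad z_j=0\ \ \forall j\in S_0.$$

**Proof.** Consider the polytope $\Pi=\{t\in[0,1]^{n'}\mid V(w\circ t)=0\}$. Call $t\in\Pi$ *high* if at least $\alpha$ of its components in $S$ equal 1, and *low* if at least $\beta$ of them equal 0. We prove two facts.

(i) *A point with at most $m+1$ fractional components is high or low.* A point that is neither has at most $\alpha+\beta-2=|S|-m-2$ integral components in $S$, and hence at least $m+2$ fractional ones.

(ii) *A face $F$ of $\Pi$ containing a high point and a low point has a vertex that is both.* All points of the smallest face containing $t$ share the integral components of $t$. Hence the high points of $F$ form a finite union of faces, and so do the low points. Both sets are closed, and each contains a vertex of $F$.

If $t$ has $s$ fractional components, its smallest face has dimension at least $s-m$. By (i), the two closed sets therefore cover the union of the vertices and edges of $F$. This union is connected, so they have a common point. Any vertex of the smallest face containing that point is both high and low.

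Since $e$ is high and $0$ is low, (ii) gives a point $t$ that is both. Take $z=w\circ t$. ∎

The second lemma uses the maximality of $\upsilon^*$ to produce a partition of $\mathcal N$. It will be used to prove Theorem 5.1.

**Lemma 3.2** *There is a partition of $\mathcal N$ into nonempty classes $\mathcal N_0,\dots,\mathcal N_m$ with the following property. If $t\in\Re^n$ satisfies $t\le e$, has at most $\ell$ nonzero components, and has the same mean $\tau$ on every class, then $\tau\le\upsilon^*$.*

**Proof.** We first find integers $n_i\ge1$ and $h_i\ge0$ with
$$\sum_{i=0}^m(h_i,n_i)=(h,n),\qquad h_i\le\upsilon^*n_i\quad\forall i. \tag{6}$$
Following the Stern–Brocot construction [7, Section 4.5], we maintain two pairs of nonnegative integers satisfying
$$p_2r_1-p_1r_2=1,\qquad p_1n<r_1h,\qquad p_2>\upsilon^*r_2. \tag{7}$$
Initially $(p_1,r_1)=(0,1)$ and $(p_2,r_2)=(1,0)$. The first relation in (7) gives
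$$(h,n)=\alpha(p_1,r_1)+\beta(p_2,r_2),\qquad \alpha=p_2n-r_2h,\quad\beta=r_1h-p_1n. \tag{8}$$
Here $\beta\ge1$. Also $\alpha\ge m+1$. Indeed, if $r_2=0$ then $\alpha\ge n$, and otherwise $(p_2,r_2)$ is not admissible because its ratio exceeds $\upsilon^*$.

Let $(p,r)=(p_1+p_2,r_1+r_2)$. If $p/r>\upsilon^*$, replace the second pair by $(p,r)$. If $p/r<h/n$, replace the first. Either replacement preserves (7) and increases $p_1+p_2+r_1+r_2$, which is at most $h+n$ by (8). So the process stops, with $h/n\le p/r\le\upsilon^*$. At that point $\alpha-\beta=pn-rh\ge0$, and
$$(h,n)=(\alpha-\beta)(p_1,r_1)+\beta(p,r).$$
This is a sum of $\alpha\ge m+1$ pairs, each with positive second entry and ratio at most $\upsilon^*$. Merging pairs until $m+1$ remain gives (6).

Now take classes of sizes $n_0,\dots,n_m$, and suppose $\tau>\upsilon^*$. The components of $t$ in $\mathcal N_i$ are at most 1 and sum to $\tau n_i>h_i$, so at least $h_i+1$ of them are positive. Then $t$ has at least $h+m+1=\ell+1$ nonzero components, a contradiction. ∎

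## 4 Predicted Descent Analysis

Let $n'\in\{n,n+1\}$; the extra component is needed only in Section 7. For $V\in\Re^{m\times n'}$ with $Ve=0$, put
$$T=\{t\in[0,1]^{n'}\mid Vt=0\}.$$
A *piece* is a point of $T$ with at most $\ell$ nonzero components in $\mathcal N$.

The next proposition decomposes $p$ copies of $e$ into pieces. The case $p=1$ is a Carathéodory theorem with faces of prescribed dimension, of the kind studied in [10] (see also [6]), and we claim no novelty for it. For $p>1$ we fill up the last piece of one copy from the next copy, as in McNaughton's wrap-around rule for scheduling [12]. Lemma 3.1 allows this without any component exceeding 1.

**Proposition 4.1** *If $(p,r)$ is admissible, then $pe$ is a sum of $r$ pieces.*

**Proof.** We remove pieces one at a time. The remainder always has the form $w+p'e$, with $w\in T$ and $p'\ge0$ an integer. We also keep a set $S\subseteq\mathcal N$ with $|S|>m$ such that $w$ vanishes on $\mathcal N\setminus S$. Define the *load* to be the positive integer
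$$|S|+p'n-m.$$
Initially $w=e$, $S=\mathcal N$ and $p'=p-1$, so the load is $pn-m\le rh$. There are four cases.

*Case (i): $|S|>\ell$.* Apply Lemma 3.1 to $w$ and $S$ with $\alpha=h$ and $\beta=|S|-\ell$. The resulting $z$ is a piece, since $|S\setminus S_0|=\ell$. Remove it, and replace $(w,S)$ by $(w-z,S\setminus S_1)$. The new set has size $|S|-h>m$, and the load falls by $h$.

*Case (ii): $h\le|S|\le\ell$ and $p'\ge1$.* Remove the piece $w$, and replace $(w,S,p')$ by $(e,\mathcal N,p'-1)$. The load falls by $|S|\ge h$.

*Case (iii): $|S|<h$ and $p'\ge1$.* Apply Lemma 3.1 to the vector $e-w$ and the set $\mathcal N\setminus S$, with $\alpha=h-|S|$ and $\beta=n-\ell$. These numbers sum to $|\mathcal N\setminus S|-m$, as required. The vector $w+z$ lies in $T$ and vanishes on $S_0$, so it is a piece.

After removing it, the remainder is $(e-z)+(p'-1)e$. The vector $e-z$ lies in $T$ and vanishes on $S_1$, because $z_j=1-w_j=1$ there. Replace $(w,S,p')$ by $(e-z,\mathcal N\setminus S_1,p'-1)$. The new set has size $n-h+|S|>m$, and the load falls by $h$.

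*Case (iv): $|S|\le\ell$ and $p'=0$.* Remove the piece $w$ and stop.

The load stays positive, so cases (i)–(iii) occur at most $r-1$ times in total. Thus at most $r$ pieces are removed. Add zero pieces if necessary. ∎

This gives the guarantee.

**Theorem 4.1** *For any problem (2), any $x\in X$ and any diagonal $D\succ0$, some $\mathcal J$ satisfies (4) with $\upsilon=\upsilon^*$.*

**Proof.** Let $d=d_D(x;\mathcal N)$, $n'=n$, and
$$V=A\,\mathrm{diag}(d),\qquad c_j=g_jd_j+\tfrac12D_{jj}d_j^2. \tag{9}$$
Then $Ve=0$ and $c^Te=q_D(x;\mathcal N)$. For $t\in T$, each component of $x+t\circ d$ lies between those of $x$ and $x+d$, and $A(t\circ d)=0$. Hence $x+t\circ d\in X$. Since $t_j^2\le t_j$,
$$q_D(x;\mathcal J)\le c^Tt\quad\text{whenever }\mathcal J\supseteq\mathrm{supp}(t)\cap\mathcal N. \tag{10}$$
Take $(p,r)$ attaining (5). The values $c^Tt$ of the $r$ pieces in Proposition 4.1 sum to $p\,c^Te$, so one of them is at most $\upsilon^*c^Te$. ∎

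## 5 Lower Bounds and Convergence Rate Analysis

We now show that Theorem 4.1 cannot be improved for any $n,m,\ell$, even if $D$ is allowed to be nondiagonal.

**Theorem 5.1** *Fix $\upsilon>\upsilon^*$ and any $D\succ0$.*

**(a)** *There are a convex QP of the form (2), with $\mathrm{rank}(A)=m$, and a point $x\in X$ at which no $\mathcal J$ satisfies (4).*

**(b)** *If $m=1$, the QP can be taken to be an SVM problem (1) with the linear kernel and data on the real line. Its matrix $Q$ depends only on $n$ and $\ell$, so the choice $D=\mathrm{diag}(Q)$ is covered.*

**Proof.** Take the classes of Lemma 3.2, with sizes $n_i$.

(a) Let $f(x)=\frac12\|x\|^2-e^Tx$ and $x=0$, and define $X$ by
$$\frac1{n_i}\sum_{j\in\mathcal N_i}x_j=\frac1{n_0}\sum_{j\in\mathcal N_0}x_j\quad(i=1,\dots,m),\qquad0\le x\le Ce. \tag{11}$$
The equations are independent. Suppose $d$ is a difference of two points of $X$ and has at most $\ell$ nonzero components. Lemma 3.2 with $t=d/C$ gives
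$$e^Td\le\upsilon^*nC. \tag{12}$$
Since $g=-e$, it follows that $q_D(0;\mathcal J)\ge-\upsilon^*nC$ whenever $|\mathcal J|\le\ell$. On the other hand, the direction $Ce$ shows that
$$q_D(0;\mathcal N)\le-nC+\tfrac12C^2e^TDe.$$
Thus (4) fails for every $\mathcal J$ once $C>0$ is small enough.

(b) In each of the two classes call one index the *leader* and the others *followers*. Give label $+1$ to the leader of $\mathcal N_0$ and the followers of $\mathcal N_1$, and label $-1$ to the rest. Put $y_j=1/3$ for leaders and $y_j=1$ for followers. The data $z_j=a_jy_j$ give $Q=yy^T$.

For small $\epsilon>0$ and $j\in\mathcal N_i$, set
$$x_j=C-\epsilon/n_i\ \text{ for the leader},\qquad x_j=\epsilon/n_i\ \text{ for followers}.$$
Choose $C=9/4+O(\epsilon)$ so that $y^Tx=3/2$. Then $0\le x\le Ce$ and $a^Tx=(C-\epsilon)-(C-\epsilon)=0$. The gradient $\frac32y-e$ equals $-\frac12$ at leaders and $\frac12$ at followers.

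Write a feasible displacement as $d_j=\epsilon t_j/n_i$ for leaders and $d_j=-\epsilon t_j/n_i$ for followers. The bounds imply $t\le e$. The equation $a^Td=0$ says that $t$ has the same mean $\tau$ on both classes, and then $g^Td=-\epsilon\tau$. By Lemma 3.2, $q_D(x;\mathcal J)\ge-\upsilon^*\epsilon$ for $|\mathcal J|\le\ell$. The feasible choice $t=e$ gives $q_D(x;\mathcal N)\le-\epsilon+O(\epsilon^2)$. Hence (4) fails for small $\epsilon$. ∎

The two theorems carry over to the decrease of $f$. Part (a) below is the usual argument for strongly convex functions. Part (b) applies to every feasible method that moves $\ell$ variables at a time, whatever its directions and stepsizes.

**Corollary 5.1** *Let $f^*$ be the optimal value of (2).*

**(a)** *Let $D\succ0$ be diagonal and $0<\mu\le1$. Suppose that, for $x,x+d\in X$,*
$$\tfrac\mu2d^TDd\le f(x+d)-f(x)-\nabla f(x)^Td\le\tfrac12d^TDd,$$
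*where the upper bound is required only when $|\mathrm{supp}(d)|\le\ell$. If $x^{k+1}=x^k+d_D(x^k;\mathcal J^k)$ with $\mathcal J^k$ as in Theorem 4.1, then*
$$f(x^{k+1})-f^*\le(1-\mu\upsilon^*)(f(x^k)-f^*)\quad\forall k.$$

**(b)** *For each $\upsilon>\upsilon^*$ there are a problem satisfying these assumptions with $D=I$, $\mu=1$, and a point $x^0$, such that every feasible sequence from $x^0$ changing at most $\ell$ variables per step satisfies*
$$f(x^k)-f^*\ge(1-k\upsilon)(f(x^0)-f^*)\quad\forall k.$$

**Proof.** (a) Let $x^*$ be optimal and $d=x^*-x^k$. Using $\mu d$ in (3) gives
$$q_D(x^k;\mathcal N)\le\mu\left(\nabla f(x^k)^Td+\tfrac\mu2d^TDd\right)\le\mu(f^*-f(x^k)).$$
Combine this with $f(x^{k+1})-f(x^k)\le q_D(x^k;\mathcal J^k)$ and (4).

(b) Use the problem of Theorem 5.1(a) with $x^0=0$ and $C\le1$. Its minimizer is $Ce$, so $f(x^0)=0$ and $f^*=-nC(1-C/2)$. By (12), $f(x^k)\ge-e^Tx^k\ge-k\upsilon^*nC$. Choose $C$ so that $\upsilon^*\le\upsilon(1-C/2)$. ∎

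In particular, for $\mu=1$ the best contraction factor that can be guaranteed at every iteration is exactly $1-\upsilon^*$.

## 6 Working Set Selection

In this section we show how to find the working set of Theorem 4.1, and we compare its guarantee with earlier ones.

### 6.1 A working set attaining $\upsilon^*$

For diagonal $D$ and fixed $m$, the direction $d_D(x;\mathcal N)$ solves a separable convex QP with bounds and $m$ equations. It can be computed in $O(n)$ operations [4, 13]. The next lemma makes the splitting step equally cheap.

**Lemma 6.1** *For fixed $m$, the objects $z,S_1,S_0$ in Lemma 3.1 can be found in $O(|S\cup\mathrm{supp}(w)|)$ operations.*

**Proof.** Discard the indices outside $S\cup\mathrm{supp}(w)$. We maintain a high point $t'$ and a low point $t''$ of $\Pi$, each with at most $m+1$ fractional components, starting from $e$ and $0$. Let $E$ be the set of indices at which they do not share a value in $\{0,1\}$. Let $E_0\subseteq E$ be the set where one equals 0 and the other equals 1. Then $|E\setminus E_0|\le2(m+1)$.

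The midpoint $t$ of $t'$ and $t''$ satisfies
$$V(w\circ t)=0,\qquad\sum_{j\in E_0}|t_j-t'_j|=|E_0|/2.$$
On the unit cube these are $m+1$ linear equations. While $t$ has at least $m+2$ fractional components, choose $m+2$ of them, find a nonzero direction on them that preserves the equations, and move until one becomes integral. This takes $O(m^3|E|)$ operations in all. The resulting $t$ is high or low, by fact (i) in the proof of Lemma 3.1. Replace $t'$ or $t''$ by $t$ accordingly.

On $E_0$, the point $t$ is at 1-norm distance $|E_0|/2$ from both old points. So the new set $E$ has at most
$$|E_0|/2+(m+1)+|E\setminus E_0|\le|E|/2+2(m+1)$$
elements. This is at most $3|E|/4$ as long as $|E|>8(m+1)$, so the total work is linear.

Once $|E|\le8(m+1)$, fix the components outside $E$ and enumerate the vertices of the resulting face. This takes $2^{O(m)}$ operations. By fact (ii), one of these vertices is both high and low. ∎

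**Proposition 6.1** *Let $D\succ0$ be diagonal. A set satisfying (4) with $\upsilon=\upsilon^*$ can be found in $O(hn)$ operations for fixed $m$. For the SVM problem (1), $O(n)$ operations suffice, uniformly in $\ell$.*

**Proof.** Take $(p,r)$ from Lemma 2.1(a) and $d,V,c$ as in (9). A *bundle of order $s$* is a point of $T$ together with a set of $m+sh$ indices containing its support in $\mathcal N$. Pieces give bundles of order 1.

Run the procedure of Proposition 4.1, replacing each run of consecutive steps of type (i) by one split with
$$s=\lceil(|S|-\ell)/h\rceil,\qquad\alpha=sh,\qquad\beta=|S|-m-sh>0.$$
This removes a bundle of order $s$, lowers the load by $sh$, and leaves $m<|S|\le\ell$. After at most $2p$ steps, each costing $O(n)$, we have written $pe$ as a sum of bundles whose orders total at most $r$. Since $c^Te\le0$, some bundle $t$, of order $s$, satisfies
$$c^Tt/s\le\upsilon^*c^Te. \tag{13}$$

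If $s>1$, split $t$ on its index set with $\alpha=\lfloor s/2\rfloor h$ and $\beta=\lceil s/2\rceil h$. Then $z$ and $t-z$ are bundles of orders $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$, and one of them again satisfies (13). Repeat until the order is 1. The orders decrease geometrically, so this costs $O(n)$. Now (10) and $p\le h$ prove the first claim.

For (1), assume $d\ne0$. List separately the indices with $a_jd_j\ge0$ and those with $a_jd_j<0$, and give index $j$ the mass $|d_j|$. The two lists have equal total mass. Pair their current indices and subtract the smaller remaining mass from both. Then advance in exactly one list whose current index is exhausted and is not its last, and repeat. This is the pairing of [19, Section 6.1] with zero terms retained. It gives
$$d=d^1+\dots+d^{n-1},$$
where each $d^i$ is a null vector conformal to $d$ and supported on a pair. Consecutive pairs share an index.

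Put $d^n=0$, extend the sequence periodically, and form the windows
$$v^i=d^{(i-1)h+1}+\dots+d^{ih},\qquad i=1,\dots,r.$$
A window that avoids $d^n$ involves at most $h+1=\ell$ variables. A window containing $d^n$ consists of at most two runs with $h-1$ pairs in total, so it also involves at most $\ell$ variables. Each window has the form $t\circ d$ for a piece $t$, and $c^Tt=(g+\frac12Dd)^Tv^i$.

Since $rh\in\{pn-1,pn\}$, the windows sum to $pd$. The window minimizing $(g+\frac12Dd)^Tv^i$ therefore gives the required set. As $r\le n$, prefix sums find it in $O(n)$ operations. ∎

The cost $O(hn)$ is no greater in order than that of updating the gradient of a dense QP after $\ell$ variables change. For fixed $m$ and $\ell$ it is $O(n)$, which also answers the question at the end of [19, Section 6.1].

### 6.2 Comparison with existing guarantees

In our notation, the linear programming argument of [11] runs as follows. Minimize $c^Tt$ over $\{t\in T\mid e^Tt\le h\}$. The point $(h/n)e$ is feasible. An optimal vertex has at most $m+1$ fractional components, and if it has any, at most $h-1$ components equal 1. Its support thus has size at most $\ell$, and (10) gives $\upsilon=h/n$.

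By Lemma 2.1(b) and Theorem 5.1, no rule can improve this guarantee by more than the factor $n/(n-m)$. When $m$ is large, the improvement can be substantial. For $n=s^2$, $m=n-2s$ and $\ell=n-s$, with $s\ge3$, the two earlier bounds are $1/s$ and $1/(s+1)$, while $\upsilon^*=1/2$.

Table 1 shows that $\upsilon^*$ depends irregularly on $\ell$. Enlarging the working set need not raise the guarantee at all.

| $\ell$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $1/(n-\ell+1)$ | 1/10 | 1/9 | 1/8 | 1/7 | 1/6 | 1/5 | 1/4 | 1/3 | 1/2 |
| $\upsilon^*$, $m=1$ | 1/10 | 1/5 | 2/7 | 3/8 | 1/2 | 5/9 | 2/3 | 3/4 | 5/6 |
| $\upsilon^*$, $m=3$ | – | – | 1/8 | 1/4 | 1/3 | 1/2 | 1/2 | 3/5 | 2/3 |

Table 1: The constant of [19] and the best constant for $n=11$.

## 7 Other Scaling Matrices and Bounds

The *best constant* for a class of matrices is the supremum of those $\upsilon\ge0$ for which (4) can be met for every problem (2), every $x\in X$ and every $D$ in the class. Below, $\Lambda$ ranges over positive diagonal matrices, and
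$$\omega=h/(n-m).$$

**Theorem 7.1**

**(a)** *For the class $D=\Lambda+U^TU$ with $U\in\Re^{\rho\times n}$, the best constant is $\upsilon^*(n,m+\rho,\ell)$ if $m+\rho<\ell$, and 0 otherwise. In the first case, for fixed $m$ and $\rho$, a set attaining it can be found from $d_D(x;\mathcal N)$ in $O(\ell n)$ operations.*

**(b)** *For the class $\Lambda\preceq D\preceq\kappa\Lambda$ with $\kappa\ge1$, the best constant lies between*
$$\frac{\upsilon^*}{\upsilon^*+\kappa(1-\upsilon^*)}\qquad\text{and}\qquad\frac{\omega}{\omega+\kappa(1-\omega)}.$$
*These agree when $h$ divides $n-m$, and in particular when $\ell=m+1$.*

**Proof.** (a) Suppose $m+\rho<\ell$, and let $d=d_D(x;\mathcal N)$. Take $n'=n+1$ and
$$V=\begin{bmatrix}A\,\mathrm{diag}(d)&0\\U\,\mathrm{diag}(d)&-Ud\end{bmatrix},\qquad c_j=g_jd_j+\tfrac12\Lambda_{jj}d_j^2\ \ (j\le n),\qquad c_{n+1}=\tfrac12\|Ud\|^2.$$
Then $Ve=0$ and $c^Te=q_D(x;\mathcal N)$. For $t\in T$, the displacement $v=(t_jd_j)_{j\le n}$ is feasible and satisfies $Uv=t_{n+1}Ud$, so (10) holds. The proofs of Theorem 4.1 and of the first claim of Proposition 6.1 now apply with $m+\rho$ equations.

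For the converse, use the problem of Theorem 5.1(a) with $m+\rho$ equations. Keep the first $m$ as constraints. Let $B$ be the matrix of the others, and set $D=I+MB^TB$. Since $Be=0$, we have $q_D(0;\mathcal N)\le-nC(1-C/2)$ for all $M>0$.

Fix $\mathcal J$ with $|\mathcal J|\le\ell$. The minimizers $d$ in (3) lie in $[0,C]^n$ and satisfy $M\|Bd\|^2\le2nC$. Their cluster points as $M\to\infty$ therefore satisfy all $m+\rho$ equations, and (12) gives
$$\liminf_{M\to\infty}q_D(0;\mathcal J)\ge-\upsilon^*(n,m+\rho,\ell)\,nC.$$
There are finitely many $\mathcal J$, so taking $C$ small and then $M$ large excludes any larger constant.

If $m+\rho\ge\ell$, make the same construction with any $\ell+1$ nonempty classes, so that $B$ has $\ell-m\le\rho$ rows. Every $\mathcal J$ misses a class. The cluster points then have class mean zero, and $q_D(0;\mathcal J)\to0$.

(b) Let $d=d_D(x;\mathcal N)$ and $V=A\,\mathrm{diag}(d)$. Choose $t$ uniformly among the $r$ pieces of Proposition 4.1, where $p/r=\upsilon^*$, and put $v=t\circ d$. Each $t_j\in[0,1]$ has mean $\upsilon^*$ and hence variance at most $\upsilon^*(1-\upsilon^*)$. With $\gamma=1/(\upsilon^*+\kappa(1-\upsilon^*))\le1$,
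$$\mathbb E\,v^TDv\le(\upsilon^*)^2d^TDd+\kappa\upsilon^*(1-\upsilon^*)\,d^T\Lambda d\le\frac{\upsilon^*}\gamma d^TDd.$$
The feasible displacement $\gamma v$ thus has expected model value at most $\gamma\upsilon^*q_D(x;\mathcal N)$. This proves the first bound.

For the second, let $\nu=n-m$. Impose no bounds, and require each of the last $m$ variables to equal the mean of the first $\nu$. At $x=0$ take
$$g=\begin{bmatrix}-e\\0\end{bmatrix},\qquad D=\begin{bmatrix}\kappa I-\frac{\kappa-1}\nu ee^T&0\\0&\epsilon I\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I&0\\0&\epsilon I\end{bmatrix}. \tag{14}$$
The direction $e$ gives $q_D(0;\mathcal N)\le-(\nu-\epsilon m)/2$.

Consider a feasible $d$ with at most $\ell$ nonzero components, and let $s$ be the sum of its first $\nu$ components. If $s=0$, its model value is nonnegative. Otherwise its last $m$ components are nonzero, so at most $h$ others are. By the Cauchy–Schwarz inequality, its model value is at least
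$$-s+\frac12\left(\frac\kappa h-\frac{\kappa-1}\nu\right)s^2\ge-\frac\nu2\cdot\frac\omega{\omega+\kappa(1-\omega)}.$$
Let $\epsilon\to0$. The last assertion follows from Lemma 2.1(b). ∎

Letting $\kappa\to\infty$ in (14) shows that the sign of the low-rank term matters. For positive definite matrices that are diagonal *minus* a positive semidefinite term of rank one, the best constant is 0 for every $\ell<n$.

Our last result shows that the gap between $\upsilon^*$ and $\omega$ is caused by finite bounds that are inactive at $x$. It covers the least-squares SVM mentioned in [19, Section 8], which has no bounds. The proof is a backward elimination argument of the kind used for subset selection in [1].

**Proposition 7.1** *Let $D\succ0$ be diagonal, and suppose every bound is either infinite or active at $x$. Then (4) can be met with $\upsilon=\omega$, and no larger constant is valid for all such problems.*

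**Proof.** Example (14) with $\kappa=1$ excludes larger constants. For the guarantee, rescale so that $D=I$, and let $d=d_D(x;\mathcal N)$. By the assumption on the bounds, every null vector of $A$ conformal to $d$ is a feasible displacement.

Let $L_S$ be the space of null vectors supported in $S$. Call $v$ *good* if it is conformal to $d$ and is the orthogonal projection of $-g$ onto $L_{\mathrm{supp}(v)}$. A good vector has model value $-\frac12\|v\|^2$. The vector $d$ is good, because no bound on its support is active at $x+d$.

Let $v$ be good with support $S$ of size $s>\ell$, and let $P$ be the orthogonal projector onto $L_S$. For $j\in S$ we have $P_{jj}>0$, and the squared distance from $v$ to $L_{S\setminus\{j\}}$ is $v_j^2/P_{jj}$. Since $\sum_jP_{jj}\ge s-m$, the least of these squared distances is at most $\|v\|^2/(s-m)$.

Let $v'$ be the projection of $v$ onto the nearest of these subspaces. No component reverses sign, for otherwise the segment from $v$ to $v'$ would meet a nearer one. Thus $v'$ is good, has smaller support, and satisfies
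$$\|v'\|^2\ge\frac{s-m-1}{s-m}\|v\|^2.$$
Repeat until the support has size at most $\ell$. The product of the factors used is at least their product over all $s=\ell+1,\dots,n$, which equals $\omega$. ∎

## 8 Conclusions and Extensions

For diagonal scaling, the constant $1/(n-\ell+1)$ of Tseng and Yun can be raised to (5) and no further, even on the SVM problem. For fixed $m$, the best constant is attained at no more than the order of cost of a dense gradient update.

The proof of Theorem 4.1 uses only that the model, including the bounds, is a sum of convex functions $\phi_j(d_j)$ with $\phi_j(0)=0$, so that $\phi_j(t_jd_j)\le t_j\phi_j(d_j)$. The $d_j$ may be vectors, with $A_jd_j$ as the columns of $V$. The same constant therefore holds for the block-separable problem proposed in [19, Section 8], provided $D$ is block diagonal and $n$ and $\ell$ count blocks.

Two questions remain. The last step of Lemma 6.1 takes $2^{O(m)}$ operations. Can the split be found with a number of arithmetic operations polynomial in both $m$ and $n$? And what is the best constant in Theorem 7.1(b) when $\kappa>1$ and $\ell-m$ does not divide $n-m$?
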